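# Near-optimal intermediate sets for rare event simulation by Gaussian shaking: construction and cost analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether every rare event in a Gaussian space admits intermediate sets for which splitting by shaking with rejection (the POP method) is efficient, even when its Markov chains mix slowly. We construct candidate sets from an obstacle problem, in finite or infinite dimension. They are the level sets of a Gittins index. Cost is measured by the number of shakes times the relative variance, for stationary chains. In the limit of small shakes, these sets make any Borel event of probability $\alpha$ at most as costly as a half-space of the same probability, to leading order as $\alpha\to0$. For a fixed shaking parameter $\rho\in[0,1)$, and with one auxiliary Gaussian coordinate, the cost is at most a multiple of $\log^2(1/\alpha)+\log(1/\alpha)/(1-\rho)$. The multiple depends only on a negative moment of the acceptance probability on the rare event itself. We also prove lower bounds valid for all intermediate sets, and obtain the optimal order $\log^2(1/\alpha)$ for credit portfolios with constant volatilities and distant barriers. The sets are a theoretical benchmark, and we do not address their computation.

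**Key words:** Rare event, splitting, shaking transformation, obstacle problem, Gittins index, Gaussian isoperimetry, Malliavin calculus, credit portfolio

**AMS subject classifications:** 65C05, 65C40, 60G15, 60H07, 35R35

## 1 Introduction

A splitting method writes a small probability as a product of conditional probabilities along a decreasing sequence of sets. The problem fixes only the last set, and the user chooses the others. In the Parallel One-Path (POP) method [GL15, ADGL17], each factor is a time average along a Markov chain which shakes the Gaussian input and rejects the moves that leave the current set. When the rare event can occur in several unrelated ways, such a chain seldom passes from one to another. One might therefore expect that some events are hard for POP whatever the intermediate sets. In this paper we show that slow mixing is not an obstruction by itself.

### 1.1 Intermediate Sets in Financial Risk Problems

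Events with many modes are common in risk management.

- A large loss in a *credit portfolio* can be caused by many different groups of firms.
- An *out-of-the-money basket call* can pay off through a large move of any one of its assets.

For the first example, Agarwal, De Marco, Gobet and Liu [ADGL17, Remark 3.1] compare two sequences of sets, one moving the default barriers and the other increasing the number of defaults. They observe different accuracies and leave the best construction open. We consider all nested sequences at once, and ask how large the cost of the best one can be for an event of given probability.

### 1.2 Related Results in Literature

Shaking with rejection is the preconditioned Crank–Nicolson algorithm [CRSW13] for a conditioned Gaussian law. It is also used in subset simulation [AB01, PBZS15]. The error bounds of [ADGL17, Theorem 8] hold in finite dimension, need a uniform lower bound on the acceptance probability at each level, and do not track the dependence on the probability of the event. Breitung [Bre17] gives examples in which two level functions describing the same event lead to very different results.

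For splitting along the trajectories of a Markov process, the ideal level function is the committor (see [BLR15, CMR22]). We know of no counterpart for splitting with shakers.

General bounds for sequential Monte Carlo rest on mixing. With $n$ levels and spectral gaps at least $g$, Le Fay, Chopin and Vihola [LCV26, Theorem 3.5] reach relative accuracy $\epsilon$ in $O(n^3/(g\epsilon^2))$ steps, using the waste-free scheme of [DC22]. Results for multimodal targets, such as [PJT19], assume a decomposition into regions on which the chains mix well.

The closest idea to ours is that the cost of annealing is governed by the speed of the path of measures in Wasserstein distance. It comes from stochastic thermodynamics [AMM11]. Guo, Tao and Chen [GTC25] turn it into complexity bounds without mixing assumptions, for smooth densities on $\mathbb R^d$. Since the usual tempering path can be bad, they turn to a reversed diffusion. That path is not available to splitting, whose measures must be Gaussian laws conditioned on nested sets.

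Our construction is a Gaussian version of partial balayage, or Hele-Shaw growth [Sak82, GS94]. It is also related to mean value sets [BH15] and to the divisible sandpile [LP10]. Its optimal stopping description is the one familiar for Gittins indices [Git79, Kar84]. To our knowledge, these objects have not been used to design splitting levels.

### 1.3 Our Contributions

To any Borel set $A$ of probability $\alpha\le1/2$ we attach nested sets $A(m)$ of probability $m\in[\alpha,1]$ (Theorem 2). Their conditional laws can be transported into one another inside the sets, at a speed no larger than for half-spaces (Theorem 3). This has two consequences for POP with stationary chains.

First, in the limit of small shakes, the best rescaled cost is at most $2(\beta+2)^2$, where $\beta$ is the Gaussian quantile of order $1-\alpha$. For a half-space it is at least $2\beta^2$ (Theorem 4). No regularity of $A$ is needed.

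Second, for a fixed shaking parameter and with one auxiliary coordinate, we obtain a non-asymptotic and dimension-free bound (Theorem 5). It involves the shape of $A$ only through a negative moment of the acceptance probability on $A$. It needs no spectral gap and no decomposition into modes. The main step is to show that the sets $A(m)$ inherit a form of the acceptance bound from $A$.

Proposition 6 gives lower bounds for all choices of intermediate sets. They match the upper bound up to a constant in the applications of Section 3. In one credit example with two firms, the cost falls from a power of $1/\alpha$, for every way of moving the common barrier, to the order $\log^2(1/\alpha)$.

Like the committor, the sets $A(m)$ encode the solution of the problem. Our results describe what POP can achieve, and do not give a black-box algorithm.

### 1.4 Organization

Section 2 defines the cost, constructs the sets and states the bounds. Section 3 treats small-noise events and credit portfolios, and Section 4 concludes. Proofs are collected in Appendix A.

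## 2 Main Results

Let $X$ be an isonormal Gaussian process on a separable Hilbert space $\mathcal H$ with norm $|\cdot|$. We identify $X$ with its coordinates in an orthonormal basis. Its law $\gamma$ is then the standard Gaussian measure on $\mathbb X=\mathbb R^d$ or $\mathbb R^{\mathbb N}$. We write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$ and set $\pi_B:=\gamma(\cdot\mid B)$. Sets are identified up to null sets.

For $\rho\in[0,1)$ and an independent copy $X'$ of $X$, the *shaker* has transition operator
$$T_\rho f(x):=\mathbb E f\big(\rho x+\sqrt{1-\rho^2}\,X'\big).$$
The Ornstein–Uhlenbeck semigroup is $P_t:=T_{e^{-t}}$, with generator $L$. As in [Nua06], $D$ is the Malliavin derivative and $\mathbf D^{1,2}$ its domain, so that $-\gamma(fLu)=\gamma(\langle Du,Df\rangle)$.

We denote by $\phi$ and $\Phi$ the standard normal density and distribution function, and put $I:=\phi\circ\Phi^{-1}$. Throughout, the rare event $A\subset\mathbb X$ is a Borel set, and
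$$\alpha:=\gamma(A)\in(0,1/2],\qquad \beta:=\Phi^{-1}(1-\alpha).$$
Recall that $\beta^2\sim2\log(1/\alpha)$ as $\alpha\to0$.

### 2.1 The POP Method and Its Cost

For a set $B$ of positive measure, let $a_B:=T_\rho\mathbf 1_B$ be the *acceptance probability*. Shaking with rejection on $B$ has kernel
$$Q_Bf:=T_\rho(f\mathbf 1_B)+(1-a_B)f.$$
This operator is self-adjoint on $L^2(\pi_B)$. It is non-negative because $T_\rho=T_{\sqrt\rho}^2$. If $Y$ is a shake of $X$, its Dirichlet form is
$$\mathcal E_B(f)=\frac1{2\gamma(B)}\,\mathbb E\big[(f(X)-f(Y))^2\,\mathbf 1_B(X)\mathbf 1_B(Y)\big].$$

For centered $\ell\in L^2(\pi_B)$, let $\|\ell\|_{-1}$ be the least $c\in[0,\infty]$ such that $|\pi_B(\ell f)|\le c\,\mathcal E_B(f)^{1/2}$ for all bounded $f$, or equivalently for all $f\in L^2(\pi_B)$. If $\nu$ is the spectral measure of $\ell$, then $\|\ell\|_{-1}^2=\int_{[0,1]}(1-\lambda)^{-1}d\nu$ (see [KV86]). For the stationary chain, $N^{-1}\mathbb E(\sum_{i<N}\ell(X_i))^2$ increases with $N$ to $\sigma^2(\ell):=\int\frac{1+\lambda}{1-\lambda}d\nu$. Hence
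$$\pi_B(\ell^2)\le\|\ell\|_{-1}^2\le\sigma^2(\ell)\le2\|\ell\|_{-1}^2.\tag{2.1}$$

A *cascade* $\mathbf A$ is a finite sequence $\mathbb X=A_0\supset\dots\supset A_n=A$. At level $k<n$, POP generates $N_k$ states $X_{k,i}$ of the chain $Q_{A_k}$. It estimates $p_k:=\pi_{A_k}(A_{k+1})$ by the fraction $\hat p_k$ of these states that lie in $A_{k+1}$, and returns $\hat\alpha:=\prod_k\hat p_k$. The relative error $\eta_k:=\hat p_k/p_k-1$ is the time average of $\ell_k:=\mathbf 1_{A_{k+1}}/p_k-1$. Note that
$$\pi_{A_k}(\ell_kf)=\pi_{A_{k+1}}(f)-\pi_{A_k}(f).$$

**Definition 1.** *With $\sigma_k:=\sigma(\ell_k)$, the cost of the cascade is $\mathcal C_\rho(\mathbf A):=(\sum_k\sigma_k)^2$.*

For independent stationary chains, the relative variance of $\hat\alpha$ is $\prod_k(1+\mathbb E\eta_k^2)-1$. Thus $\mathcal C_\rho$ is the limit of budget times relative variance under the best allocation of the budget. It is also a finite-sample bound: if $N_k\ge N\sigma_k/\sum_j\sigma_j$, the relative variance is at most $e^{\mathcal C_\rho/N}-1$.

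Stationary starts can be avoided at the price of a factor $n$ in the budget. We use the initialization of [DC22] with a single chain.

**Proposition 1.** *Draw $X_{0,0}$ from $\gamma$. Choose $X_{k+1,0}$ uniformly among the states of chain $k$ that lie in $A_{k+1}$, counted with multiplicity, and return $\hat\alpha=0$ if there are none. If $N_k=N$ for all $k$, then $\mathbb E\hat\alpha=\alpha$ and*
$$\mathbb E|\hat\alpha/\alpha-1|\le\sqrt{\mathcal C_\rho(\mathbf A)/N}.$$

The short proof is in Appendix A.1.

### 2.2 Construction of the Intermediate Sets

Let $(X_t)_{t\ge0}$ be the stationary Ornstein–Uhlenbeck process on $\mathbb X$. The *Gittins index* of $A$ is the largest fraction of time in $A$ that a stopping rule can secure:
$$G(X_0):=\operatorname*{ess\,sup}_{\tau}\ \frac{\mathbb E\big[\int_0^\tau\mathbf 1_A(X_t)\,dt\mid X_0\big]}{\mathbb E[\tau\mid X_0]}.$$
Here $\tau$ ranges over bounded stopping times and $0/0:=0$.

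**Theorem 2.** *For each $\lambda\in(\alpha,1)$ there is a unique $u_\lambda\ge0$ in the domain of $L$ such that*
$$-Lu_\lambda=\mathbf 1_A-\lambda\mathbf 1_{\{u_\lambda>0\}}.\tag{2.2}$$
*It is non-increasing in $\lambda$. Moreover,*
$$A\subset\{u_\lambda>0\}=\{G>\lambda\},\qquad\gamma(G>\lambda)=\alpha/\lambda.$$

See Appendix A.2 for the proof.

**Definition 2.** *The Gittins sets of $A$ are $A(m):=\{G>\alpha/m\}$ for $\alpha<m<1$, together with $A(\alpha):=A$ and $A(m):=\mathbb X$ for $m\ge1$. We abbreviate $\pi_m:=\pi_{A(m)}$.*

**Example 1.** Let $A=(-\infty,-b_1]\cup[b_2,\infty)\subset\mathbb R$. Integrating (2.2) shows that $A(m)$ is obtained by extending each half-line until its probability has been multiplied by $m/\alpha$. A chain trapped in either half-line therefore sees the correct conditional probability.

The next result is the general form of this property. Define
$$\Theta(m):=\int_0^m\frac{s^2}{I(s)^2}\,ds,\qquad v(m):=\sqrt{\Theta(m)/m^3},\qquad\Lambda(\alpha):=\int_\alpha^1v(m)\,dm.$$

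**Theorem 3.** *For $\alpha\le m'<m\le1$ there is a function $w=w_{m',m}$ in the domain of $L$, with $Dw=0$ outside $A(m)$, such that*
$$\pi_{m'}(f)-\pi_m(f)=\gamma(\langle Dw,Df\rangle),\qquad f\in\mathbf D^{1,2}.\tag{2.3}$$
*If $m<1$, then $w\ge0$, $w=0$ outside $A(m)$, and*
$$\sqrt m\,\|Dw\|_2\le\frac m{m'}\,(m-m')\,v(m).\tag{2.4}$$
*In all cases, with an absolute constant $C$,*
$$\|Dw\|_2^2\le\frac1{m'}-\frac1m,\qquad\|Dw\|_4^2\le\frac{C\,(m')^{-3/2}}{\log(e/m)}.\tag{2.5}$$

The proof is in Appendix A.3. To interpret (2.4), consider the normal law conditioned on a half-line of probability $m$. As $m$ varies, monotone transport moves the point of tail probability $s$ with speed $s/(mI(s))$. The quadratic mean of this speed is exactly $v(m)$. So, as $m'\uparrow m$, (2.4) says that the conditional laws of the Gittins sets never move faster than those of half-spaces. One may view it as a form of Talagrand's transport inequality [Tal96] in which the path must pass through nested sets.

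### 2.3 Cost in the Limit of Small Shakes

When $\rho\uparrow1$, the natural unit of work is $1/(1-\rho)$ shakes. Give the stationary chain $k$ the length $N_k=\lceil S/(1-\rho)\rceil$, and define the rescaled cost by
$$s_k^2:=\sup_{S>0}\ \limsup_{\rho\uparrow1}\ S\,\mathbb E\eta_k^2,\qquad\mathcal C_*(\mathbf A):=\Big(\sum_ks_k\Big)^2.$$
Our lower bounds involve the Kantorovich distance between $\pi_A$ and $\gamma$,
$$W(A):=\sup\{|\pi_A(f)-\gamma(f)|:\ f\in\mathbf D^{1,2},\ |Df|\le1\}.$$

**Theorem 4.** *For every Borel set $A$ of probability $\alpha\in(0,1/2]$,*
$$2W(A)^2\le\inf_{\mathbf A}\mathcal C_*(\mathbf A)\le2\Lambda(\alpha)^2\le2(\beta+2)^2.$$
*The upper bound holds with the infimum restricted to cascades of Gittins sets. The lower bound remains true if $\sup_S\limsup_\rho$ is replaced by $\liminf_{S\to\infty}\liminf_\rho$.*

See Appendix A.4. A linear test function gives $W(A)\ge\beta$ for a half-space. The worst value of $\inf_{\mathbf A}\mathcal C_*$ over all events of probability $\alpha$ thus lies between $2\beta^2$ and $2(\beta+2)^2$, in every dimension.

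### 2.4 Cost for a Fixed Shaking Parameter

Theorem 4 does not say how small the shakes must be. For a fixed $\rho$, we must also prevent long runs of rejections near the boundary of $A(m)$. We do this by letting an auxiliary variable relax the level from time to time.

Add one standard Gaussian coordinate $z$, shaken with parameter $9/10$, while $x$ is still shaken with parameter $\rho$. This is a shaker with non-constant parameter in the sense of [ADGL17, (2.9)]. An *extended cascade* is a cascade in $\mathbb X\times\mathbb R$ that ends at $A\times\mathbb R$. Section 2.1 applies to it without change.

Let $n:=\lceil\log_2(1/\alpha)\rceil$, and set
$$m_k(z):=\min\big\{1,\ \alpha\,2^{\,n-k+\lfloor z^2/8\rfloor}\big\}\quad(0\le k\le n),\qquad m_{n+1}(z):=\alpha.$$
We define the extended cascade $\mathbf B$, which does not depend on $\rho$, by
$$B_k:=\{(x,z):\ x\in A(m_k(z))\},\qquad0\le k\le n+1.\tag{2.6}$$

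**Theorem 5.** *There are absolute constants $C$ and $q$ with the following property. For every Borel set $A$ of probability $\alpha\in(0,1/2]$ and every $\rho\in[0,1)$,*
$$\mathcal C_\rho(\mathbf B)\le C\sqrt M\left(\log^2\frac1\alpha+\frac{\log(1/\alpha)}{1-\rho}\right),\qquad M:=\pi_A\big(a_A^{-q}\big).$$

The proof, in Appendix A.5, gives $q=500$. We have not tried to optimize the constants. If $a_A\ge\delta$ on $A$, which is condition (2.15) of [ADGL17] for the last set alone, then $M\le\delta^{-q}$.

Both terms of the bound, and some dependence on the acceptance probability, have counterparts among the lower bounds.

**Proposition 6.** *For every cascade or extended cascade $\mathbf A$ and every $\rho\in[0,1)$,*
$$\mathcal C_\rho(\mathbf A)\ge\max\left\{\log^2\frac1\alpha,\ \ \frac{W(A)^2}{1-\rho},\ \ \frac1{2\sqrt{\pi_A(a_A)}}\right\}.$$

This is proved in Appendix A.6.

## 3 Applications

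We now consider events $A_\varepsilon$ whose probability $\alpha_\varepsilon$ tends to zero with $\varepsilon$. We use the parameter
$$\rho_\varepsilon:=\frac{1-\varepsilon^2}{1+\varepsilon^2},\qquad\text{for which}\qquad1-\rho_\varepsilon=\varepsilon\sqrt{1-\rho_\varepsilon^2}\ge\varepsilon^2\quad(0<\varepsilon\le1).\tag{3.1}$$
The results of this section are proved in Appendix A.7.

### 3.1 Small-Noise Events and Out-of-the-Money Options

Suppose that $X$ is realized in a separable Banach space with Cameron–Martin space $\mathcal H$. Examples are standard and fractional Brownian motion in $C[0,1]$. For a Borel set $F$, let $A_\varepsilon:=\{\varepsilon X\in F\}$.

**Corollary 7.**

*(i) Let $F$ be closed, with $r:=\inf\{|h|:h\in F\cap\mathcal H\}\in(0,\infty)$, and suppose that $\varepsilon^2\log\alpha_\varepsilon\to-r^2/2$. Then $\inf_{\mathbf A}\mathcal C_*(\mathbf A)\sim4\log(1/\alpha_\varepsilon)$, and cascades of Gittins sets achieve this asymptotic value.*

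*(ii) Let $F$ be a union of any number of convex Borel sets, each of Gaussian measure at least $\delta>0$. Suppose that $\alpha_\varepsilon\le e^{-c/\varepsilon^2}$ for some $c>0$. Then, for small $\varepsilon$,*
$$\log^2(1/\alpha_\varepsilon)\le\mathcal C_{\rho_\varepsilon}(\mathbf B)\le C(\delta,c)\log^2(1/\alpha_\varepsilon).$$

**Example 2.** Let $Z$ be a centered Gaussian vector with invertible covariance, and let $c_i>0$. The put event $\{\sum_ic_ie^{\varepsilon Z_i}\le K\}$, with $0<K<\sum_ic_i$, is convex. The call event $\{\sum_ic_ie^{\varepsilon Z_i}>K\}$, with $K>\sum_ic_i$, is the union over probability vectors $y$ of the half-spaces
$$\Big\{\sum_iy_i\big(\varepsilon Z_i+\log(c_i/y_i)\big)>\log K\Big\}.$$
At $\varepsilon=1$ their measures are bounded below, by compactness of the simplex. Part (ii) applies to both events.

### 3.2 Default Probabilities in Credit Portfolios

We take the model of [ADGL17, Section 3.2] with constant volatilities, which may differ between firms. The log-return of firm $i\in\{1,\dots,d\}$ is $\mu_it+v_iW_i(t)$ on $[0,1]$, with $v_i>0$. The Brownian motions $W_i$ have an invertible correlation matrix. Firm $i$ defaults when its log-return reaches $-b_i/\varepsilon$, where $b_i>0$. Monitoring is continuous, so the problem is infinite-dimensional.

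Let $A_\varepsilon$ be the event that at least $d_0$ firms default, where $1\le d_0\le d$. All parameters other than $\varepsilon$ are fixed.

**Proposition 8.**

*(i) For small $\varepsilon$, $\mathcal C_{\rho_\varepsilon}(\mathbf B)\le C\log^2(1/\alpha_\varepsilon)$, with $C$ independent of $\varepsilon$.*

*(ii) Take two independent firms with $\mu_i=0$, $b_i=1$, $v_1/\sqrt2<v_2<v_1$ and $d_0=1$. Consider the cascades*
$$A_k=\Big\{\min_{i,t}v_iW_i(t)\le-c_k\Big\},\qquad0=c_0<\dots<c_n=1/\varepsilon.$$
*There is $\kappa>0$ such that, for small $\varepsilon$, we have $\mathcal C_\rho(\mathbf A)\ge\alpha_\varepsilon^{-\kappa}$ for every $n$, every choice of the $c_k$ and every $\rho\in[0,1)$.*

By (i) and Proposition 1, a run started from a single draw of $X$ reaches a fixed relative accuracy in $O(\log^3(1/\alpha_\varepsilon))$ shakes, given a membership test for the sets (2.6). Part (ii) concerns the limiting variance. It shows that tuning the thresholds and the shaker cannot replace a change in the shape of the sets.

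## 4 Conclusion

The Gittins index plays for shaking the role that the committor plays for splitting along trajectories. With its level sets,

- no event is harder than a half-space for small shakes, to leading order as $\alpha\to0$;
- for fixed shakes, and with one auxiliary coordinate, the cost is controlled by $\alpha$, $\rho$ and the acceptance probability on the rare event.

We do not know whether the auxiliary coordinate can be removed from Theorem 5. It also remains to find out how accurately the index must be approximated to keep these bounds.

## A Proofs

We use the following standard facts, all valid in any dimension.

- *Poincaré inequality:* $\operatorname{Var}_\gamma(f)\le\|Df\|_2^2$.
- *Hypercontractivity:* $\|P_tf\|_{1+(p-1)e^{2t}}\le\|f\|_p$ for $p>1$.
- *Bobkov's inequality* [Bob97]: $I(\gamma(f))\le\gamma(I(f))+\gamma(|Df|)$ for $f\in\mathbf D^{1,2}$ with values in $[0,1]$.
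- *Locality:* if $u$ is in the domain $\mathbf D^{2,2}$ of $L$, then $Du=0$ and $Lu=0$ a.e. on $\{u=0\}$. This follows from the locality of $D$ and of the divergence [Nua06, Propositions 1.3.15 and 1.3.16].
- *Smoothing:* $DT_\rho f(x)=\frac{\rho}{\sqrt{1-\rho^2}}\,\mathbb E[f(\rho x+\sqrt{1-\rho^2}X')X']$. By Bessel's inequality, $|DP_tf|^2\le(e^{2t}-1)^{-1}P_t(f^2)$.

Until Appendix A.7, $c$ and $C$ denote positive absolute constants which may change from line to line.

### A.1 Proof of Proposition 1

Let $R_k:=\prod_{j<k}\hat p_j/p_j$. We claim that $\mathbb E[R_kf(X_{k,0})]=\pi_{A_k}(f)$ for bounded $f$. This is clear for $k=0$. If it holds for $k$, the invariance of $\pi_{A_k}$ gives
$$\mathbb E[R_{k+1}f(X_{k+1,0})]=\mathbb E\Big[\frac{R_k}{Np_k}\sum_{i<N}(f\mathbf 1_{A_{k+1}})(X_{k,i})\Big]=\pi_{A_{k+1}}(f).$$
In particular $\mathbb ER_n=1$. Under the weight $R_k$, chain $k$ is stationary, so
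$$\mathbb E|R_{k+1}-R_k|=\mathbb E[R_k|\eta_k|]\le\sigma_k/\sqrt N.$$
Summing over $k$ finishes the proof. □

### A.2 Proof of Theorem 2

**Step 1: Existence.** On $\mathbf D^{1,2}$, consider the continuous convex functional
$$u\mapsto\tfrac12\|Du\|_2^2+\lambda\gamma(u_+)-\gamma(u\mathbf 1_A).$$
With $b=\gamma(u)$, the Poincaré inequality bounds it below by $\frac12\|Du\|_2^2-\|Du\|_2+\lambda b_+-\alpha b$. Since $0<\alpha<\lambda$, it is coercive and has a minimizer $u$.

The last two terms are continuous on $L^2(\gamma)$, so the sum rule for subdifferentials applies in $L^2(\gamma)$. It shows that $u$ is in the domain of $L$ and
$$-Lu=\mathbf 1_A-\lambda\theta,\qquad\mathbf 1_{\{u>0\}}\le\theta\le\mathbf 1_{\{u\ge0\}}.$$
Testing against $u_-$ gives $-\|Du_-\|_2^2=\gamma(u_-\mathbf 1_A)\ge0$. Thus $u_-$ is constant and vanishes on $A$, so $u\ge0$.

By locality, $\mathbf 1_A=\lambda\theta$ a.e. on $\{u=0\}$. As $\lambda<1$, both sides vanish there. This proves (2.2) and $A\subset\{u>0\}$. Integrating (2.2) gives $\gamma(u>0)=\alpha/\lambda$.

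**Step 2: Comparison.** Let $u,u'$ be non-negative solutions for $\lambda\le\lambda'$, and put $h:=(u'-u)_+$. Where $h>0$ we have $u'>0$. Therefore
$$\|Dh\|_2^2=\gamma\big(h\,(\lambda\mathbf 1_{\{u>0\}}-\lambda')\big)\le0.$$
So $h$ is constant. It vanishes on $\{u'=0\}$, which has positive measure, so $h=0$. This gives uniqueness and monotonicity.

**Step 3: Stopping times.** Write $u=u_\lambda$. Let $(\mathcal F_t)$ be the usual augmentation of any filtration in which $(X_t)$ is Markov with semigroup $(P_t)$. The process $u(X_t)-\int_0^tLu(X_s)ds$ is an $L^2$-continuous martingale. Hence $u(X_t)$ has a càdlàg modification $V_t\ge0$. Since $\mathbf 1_A-\lambda\le-Lu$, optional stopping gives, for bounded $\tau$,
$$\mathbb E\Big[\int_0^\tau(\mathbf 1_A(X_t)-\lambda)\,dt\ \Big|\ \mathcal F_0\Big]\le u(X_0)-\mathbb E[V_\tau\mid\mathcal F_0]\le u(X_0).\tag{A.1}$$

Now take the filtration of $X$ itself, and set $\tau_*:=\inf\{t:V_t=0\}$ and $\tau_j:=\tau_*\wedge j$. Almost surely, $u(X_t)=V_t$ for a.e. $t$. In particular $u(X_t)>0$ for a.e. $t<\tau_*$, so the first inequality in (A.1) is an equality for $\tau_j$.

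Ergodicity and $\gamma(u=0)>0$ give $\tau_*<\infty$ a.s. Hence $\mathbb EV_{\tau_j}\le\|u\|_2\,\mathbb P(\tau_*>j)^{1/2}\to0$, and
$$\mathbb E\Big[\int_0^{\tau_j}(\mathbf 1_A(X_t)-\lambda)\,dt\ \Big|\ X_0\Big]\longrightarrow u(X_0)\quad\text{in }L^1.\tag{A.2}$$
By (A.1), $G\le\lambda$ on $\{u=0\}$. By (A.2), $G>\lambda$ on $\{u>0\}$. □

### A.3 Proof of Theorem 3

We need the Gaussian Saint-Venant inequality. It follows from Ehrhard's symmetrization [Ehr84], and we include a proof for completeness.

**Lemma 1.** *If $w\in\mathbf D^{1,2}$, $w\ge0$ and $\gamma(w>0)\le m<1$, then $\gamma(w)\le\sqrt{\Theta(m)}\,\|Dw\|_2$.*

*Proof.* Let $\mu(s):=\gamma(w>s)$. Apply Bobkov's inequality to $\min\{1,(w-s)_+/\epsilon\}$, integrate over $s\in(s_1,s_2)\subset(0,\infty)$, and let $\epsilon\to0$. This gives
$$\int_{s_1}^{s_2}I(\mu(s))\,ds\le\gamma\big(|Dw|\,\mathbf 1_{\{s_1<w\le s_2\}}\big).$$
Consequently $\int_0^\infty\chi\,I(\mu)\,ds\le\gamma(\chi(w)|Dw|\mathbf 1_{\{w>0\}})$ for every Borel function $\chi\ge0$.

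Take $\chi=\mu/I(\mu)$, with $\chi=0$ where $\mu=0$. The left side is then $\gamma(w)$. The function $s/I(s)$ increases because $I$ is concave, and the decreasing rearrangement $w^*$ satisfies $\mu(w^*(s))\le s$. Hence $\gamma(\chi(w)^2\mathbf 1_{\{w>0\}})\le\Theta(m)$. The Cauchy–Schwarz inequality concludes. □

**Construction and $L^2$ bounds.** Put $U_m:=u_{\alpha/m}/\alpha$ for $\alpha<m<1$, and $U_\alpha:=0$. For $m<1$ let $w:=U_m-U_{m'}$. By Theorem 2, $w\ge0$, $w=0$ outside $A(m)$, and
$$-Lw=\frac{\mathbf 1_{A(m')}}{m'}-\frac{\mathbf 1_{A(m)}}m.\tag{A.3}$$
By locality, $Dw=0$ outside $A(m)$. For $m=1$, let $w$ be the centered solution of (A.3). In both cases (2.3) follows.

The Poincaré inequality gives $\|Dw\|_2^2\le\|Lw\|_2^2=1/m'-1/m$. For $m<1$, taking $f=w$ in (2.3) and using Lemma 1 gives
$$\|Dw\|_2^2=\pi_{m'}(w)-\pi_m(w)\le\Big(\frac1{m'}-\frac1m\Big)\gamma(w)\le\Big(\frac1{m'}-\frac1m\Big)\sqrt{\Theta(m)}\,\|Dw\|_2.$$
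This is (2.4).

**The $L^4$ bound.** By (A.3), $\|Lw\|_4\le2(m')^{-3/4}$. We have $Dw=-\int_0^\infty DP_tLw\,dt$, so smoothing gives $\|Dw\|_p\le\frac\pi2\|Lw\|_p$ for $p=4$ and $p=\infty$. This settles the case $m>1/e$. It also shows that $w\in L^4$, by Gaussian concentration.

For $m\le1/e$, put $t:=1/\log(1/m)\le1$ and $p:=1+3e^{2t}$, so that $1/4-1/p\ge3t/20$. Write
$$w=P_tw-\int_0^tP_sLw\,ds.$$
Multiply by $\mathbf 1_{A(m)}$, and use Hölder's inequality and hypercontractivity:
$$\|w\|_4\le m^{1/4-1/p}\|w\|_4+t\|Lw\|_4\le e^{-3/20}\|w\|_4+t\|Lw\|_4.$$
Thus $\|w\|_4\le Ct\|Lw\|_4$. Differentiating the same identity gives
$$\|Dw\|_4\le(2t)^{-1/2}\|w\|_4+\sqrt{2t}\,\|Lw\|_4\le C\sqrt t\,\|Lw\|_4.\qquad\square$$

### A.4 Proof of Theorem 4

**Step 1: Upper bound for one level.** Let $A_k=B:=A(m)$, $A_{k+1}=A(m')$ and $w=w_{m',m}$. By (A.3), $\ell_k=-mLw$ on $B$. Since $w$ vanishes outside $B$, we have on $B$
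$$w-Q_Bw=(w-T_\rho w)-w\,T_\rho\mathbf 1_{B^c}.$$
As $\rho\uparrow1$, $(w-T_\rho w)/(1-\rho)\to-Lw$ in $L^2(\gamma)$. The term $w\,T_\rho\mathbf 1_{B^c}$ is zero if $m=1$. Otherwise it is non-negative, and its integral is
$$\int_{B^c}(T_\rho w-w)\,d\gamma=o(1-\rho),$$
because $Lw=0$ on $B^c$. Therefore
$$\ell^\rho:=\frac m{1-\rho}(w-Q_Bw)\longrightarrow\ell_k\quad\text{in }L^1(\pi_B).$$

The chaos expansion and the inequality $1-\rho^j\le j(1-\rho)$ give
$$\mathcal E_B(w)\le\frac1m\gamma\big(w(w-T_\rho w)\big)\le\frac{1-\rho}m\|Dw\|_2^2.$$
Also $\|w-Q_Bw\|_{-1}^2=\mathcal E_B(w)$. By (2.1), the average $\eta^\rho$ of $\ell^\rho$ over $\lceil S/(1-\rho)\rceil$ states satisfies $\mathbb E(\eta^\rho)^2\le2m\|Dw\|_2^2/S$.

By stationarity, $\eta^\rho-\eta_k\to0$ in $L^1$. Truncate $\eta^\rho$ to the interval $[-1,m/m']$, which contains $\eta_k$. This does not increase its second moment, and it makes the difference tend to zero in $L^2$. We conclude that
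$$s_k\le\sqrt{2m}\,\|Dw\|_2.$$

**Step 2: Summation.** Take $A_k=A(m_k)$ with $1=m_0>m_1>\dots>m_n=\alpha$. By (2.4) and (2.5),
$$\frac1{\sqrt2}\sum_ks_k\le\sqrt{\frac1{m_1}-1}+\sum_{k\ge1}\frac{m_k}{m_{k+1}}(m_k-m_{k+1})\,v(m_k).$$
Refine the partition of $[\alpha,m_1]$, and then let $m_1\uparrow1$. The right side tends to $\Lambda(\alpha)$.

Since $s/I(s)$ increases, $v\le1/I$. Moreover $I''=-1/I<-2$, so $I(s)\ge s(1-s)$ and $\Theta(m)\le m/(1-m)$. Hence
$$\Lambda(\alpha)\le\int_\alpha^{1/2}\frac{dm}{I(m)}+\int_{1/2}^1\frac{dm}{m\sqrt{1-m}}=\beta+2\log(1+\sqrt2)<\beta+2.$$

**Step 3: Lower bound.** We start with an estimate that is uniform in the set.

**Lemma 2.** *If $f\in\mathbf D^{1,2}$ and $|Df|\le1$, then $\mathcal E_B(f)\le1-\rho$ for every $B$ of positive measure. The same holds for $B\subset\mathbb X\times\mathbb R$ when $f$ depends on $x$ only.*

*Proof.* Write the shaker as $U^2$, where $U$ is the shaker whose parameters are the square roots of the original ones. A Gaussian point and its shake are conditionally independent given a Gaussian midpoint, each with law $U(\text{midpoint},\cdot)$. Hence
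$$\gamma(B)\mathcal E_B(f)=\int\Big(U\mathbf 1_B\cdot U(f^2\mathbf 1_B)-\big(U(f\mathbf 1_B)\big)^2\Big)d\gamma=\int U\mathbf 1_B\cdot\inf_{b\in\mathbb R}U\big((f-b)^2\mathbf 1_B\big)\,d\gamma.$$
The infimum is at most the conditional variance of $f$ given the midpoint. By the Poincaré inequality, this is at most $1-\rho$. □

Fix any cascade, a level $k$, and $f$ with $|Df|\le1$. Write $Q=Q_{A_k}$ and $N=N_k$, and use the scalar product and norm of $L^2(\pi_{A_k})$. Reversibility gives
$$\mathbb E\Big[N\eta_k\sum_{i<N}(f-Qf)(X_{k,i})\Big]=N\langle\ell_k,f+Qf\rangle-2\sum_{j=1}^N\langle\ell_k,Q^jf\rangle.$$
By (2.1), the sum on the left has second moment at most $2N\mathcal E_{A_k}(f)$. The sum on the right equals $\mathbb E[f(X_{k,0})\sum_{j=1}^N\ell_k(X_{k,j})]$. Two uses of Cauchy–Schwarz and Lemma 2 yield
$$|\langle\ell_k,f+Qf\rangle|\le(\mathbb E\eta_k^2)^{1/2}\Big(\sqrt{2N(1-\rho)}+2\|f\|\Big).$$
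Also $\|f-Qf\|^2\le\mathcal E_{A_k}(f)\to0$ as $\rho\uparrow1$. Therefore
$$\liminf_{S\to\infty}\ \liminf_{\rho\uparrow1}\ (S\,\mathbb E\eta_k^2)^{1/2}\ge\sqrt2\,|\pi_{A_{k+1}}(f)-\pi_{A_k}(f)|.$$
Sum over $k$ and take the supremum over $f$. □

### A.5 Proof of Theorem 5

The first lemma passes the acceptance bound from $A$ to its Gittins sets, up to a change of level. The idea is to shake a whole Ornstein–Uhlenbeck trajectory while keeping its stopping time.

**Lemma 3.** *For $m\in[\alpha,1]$ and $\delta\in(0,1]$,*
$$\pi_m\big(T_\rho\mathbf 1_{A(4m/\delta)}<\delta/4\big)\le2\,\pi_A(a_A<\delta).$$

*Proof.* Let $A':=\{x\in A:a_A(x)<\delta\}$. The claim is immediate if $m=\alpha$, if $4m/\delta\ge1$, or if $\pi_A(A')\ge1/2$. Exclude these cases and put $\lambda:=\alpha/m$. Then $\lambda\delta/4>\alpha$ and $\lambda/2>\gamma(A')$.

Apply Theorem 2 to the set $A'$ with parameter $\lambda/2$, and let $E$ be the positivity set of the solution. If $A'$ is null, take $E=\emptyset$. In both cases
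$$\gamma(E)=2\gamma(A')/\lambda=2m\,\pi_A(A').$$
It suffices to prove that $T_\rho\mathbf 1_{A(4m/\delta)}\ge\delta/4$ a.e. on $A(m)\setminus E$.

Let $(X_t)$ and $(X'_t)$ be independent stationary Ornstein–Uhlenbeck processes. Then $Y_t:=\rho X_t+\sqrt{1-\rho^2}X'_t$ is a stationary Ornstein–Uhlenbeck process in their joint filtration. Let $\tau=\tau_j$ be one of the stopping times in (A.2). It depends on $X$ only. Define
$$\bar\tau:=\mathbb E[\tau\mid X_0],\qquad O:=\mathbb E\Big[\int_0^\tau\mathbf 1_A(X_t)dt\ \Big|\ X_0\Big],\qquad O':=\mathbb E\Big[\int_0^\tau\mathbf 1_{A'}(X_t)dt\ \Big|\ X_0\Big],$$
$$H:=\mathbb E\Big[\int_0^\tau\mathbf 1_A(X_t)\mathbf 1_A(Y_t)dt\ \Big|\ X_0,X_0'\Big].$$
We have $H\le O$. Integrating out $X'_t$ gives $\mathbb E[H\mid X_0]\ge\delta(O-O')$.

Work on the $X_0$-measurable event $\Omega_j:=\{O>\lambda\bar\tau,\ X_0\notin E\}$, and use (A.1) twice.

- For $A'$, $\lambda/2$ and $X$, it gives $O'\le\lambda\bar\tau/2\le O/2$.
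- For $A$, $\lambda\delta/4$ and $Y$, it gives $H\le\lambda\delta\bar\tau/4\le\delta O/4$ whenever $Y_0\notin A(4m/\delta)$.

It follows that
$$\frac\delta2\,O\le\mathbb E[H\mid X_0]\le O\ \mathbb P\big(Y_0\in A(4m/\delta)\mid X_0\big)+\frac\delta4\,O.$$
Since $O>0$ on $\Omega_j$, the conditional probability is at least $\delta/4$ there. By (A.2), the events $\Omega_j$ cover $\{X_0\in A(m)\setminus E\}$ up to a null set. □

We now work on $\mathbb X\times\mathbb R$, with Gaussian measure $\hat\gamma$ and shaker $\hat T=T_\rho\otimes T_{9/10}$. Let $R$ be the operator on $\mathcal H\times\mathbb R$ that multiplies the first component by $\rho/\sqrt{1-\rho^2}$ and the second by $9/\sqrt{19}$. The next lemma turns a vector field supported in $B$ into a bound for the chain with rejection.

**Lemma 4.** *Let $\hat\gamma(B)>0$ and $a:=\hat T\mathbf 1_B$. Let $h$ and $J$ be square integrable, with values in $\mathbb R$ and $\mathcal H\times\mathbb R$ respectively, and zero outside $B$. Suppose that $\hat\gamma(hf)=\hat\gamma(\langle J,Df\rangle)$ for all bounded $f\in\mathbf D^{1,2}$ with bounded derivative. Then, for every bounded $g$,*
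$$\hat\gamma(hg)^2\le4\,\hat\gamma(B)\,\mathcal E_B(g)\int_B\frac{h^2+|RJ|^2}{a^2}\,d\hat\gamma,$$
*provided the integral is finite.*

*Proof.* Let $Y$ be the shake of a point $y$, with Gaussian innovation $\xi$. Put
$$\Gamma(y):=\mathbb E\big[(g(Y)-g(y))^2\mathbf 1_B(Y)\big],$$
so that $\int_B\Gamma\,d\hat\gamma=2\hat\gamma(B)\mathcal E_B(g)$.

For $\epsilon>0$, the function $g_\epsilon:=\hat T(g\mathbf 1_B)/(a+\epsilon)$ is an admissible test function. By smoothing,
$$Dg_\epsilon(y)=\frac{R\,\mathbb E\big[(g(Y)-g_\epsilon(y))\mathbf 1_B(Y)\,\xi\big]}{a(y)+\epsilon}.$$
Bessel's inequality gives
$$|\langle J,Dg_\epsilon\rangle|(y)\le\frac{|RJ(y)|}{a(y)}\ \mathbb E\big[(g(Y)-g_\epsilon(y))^2\mathbf 1_B(Y)\big]^{1/2}.$$
The right side is dominated by the integrable function $2\|g\|_\infty|RJ|/a$.

As $\epsilon\to0$, $g_\epsilon(y)$ tends to $g_0(y):=\mathbb E[g(Y)\mid Y\in B]$. A conditional mean minimizes the mean square deviation, so the last expectation has a limit at most $\Gamma(y)$. Jensen's inequality gives $|g-g_0|\le\sqrt{\Gamma/a}\le\sqrt\Gamma/a$. Now let $\epsilon\to0$ in
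$$\hat\gamma(hg)=\hat\gamma(h(g-g_\epsilon))+\hat\gamma(\langle J,Dg_\epsilon\rangle).$$
We obtain $|\hat\gamma(hg)|\le\int_B(|h|+|RJ|)\sqrt\Gamma/a\ d\hat\gamma$, and Cauchy–Schwarz concludes. □

We turn to the theorem, with $q=500$ and $M<\infty$. Fix $k\le n$, and put
$$\mu:=m_{k+1}(0),\qquad K(z):=2^{1+z^2/8},\qquad a:=\hat T\mathbf 1_{B_k}.$$
The definition of the levels gives
$$\mu\le m_{k+1}(z)\le m_k(z)\le K(z)\mu,\qquad\mu\le\hat\gamma(B_{k+1})\le\hat\gamma(B_k)\le C\mu,\qquad\log\frac e\mu\ge c(k+1).\tag{A.4}$$

**Step 1: Acceptance on $B_k$.** Let $\delta\in(0,1]$, let $b:=\sqrt{8\log_2(8/\delta)}$, and let $z'$ be the shake of $z$. If $|z'|\ge|z|+b$, then
$$\lfloor z'^2/8\rfloor\ge\lfloor z^2/8\rfloor+\log_2(4/\delta),$$
and hence $A(m_k(z'))\supset A(4m_k(z)/\delta)$. Using $1-\Phi(s)\ge\frac14e^{-s^2}$ for $s\ge0$, this event has probability at least
$$1-\Phi\Big(\frac{|z|/10+b}{\sqrt{0.19}}\Big)\ge\frac14\exp\Big(-\frac{2z^2}{19}-\frac{2b^2}{0.19}\Big)\ge\frac14\,e^{-2z^2/19}\Big(\frac\delta8\Big)^{122}.$$
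The two components are shaken independently. So Lemma 3 gives, for every $z$ and $\delta$,
$$\pi_{m_k(z)}\big(a(\cdot,z)<c\,\delta^{123}e^{-2z^2/19}\big)\le2\,\pi_A(a_A<\delta).$$
Since $4\cdot123\le q$ and $M\ge1$, integrating this tail bound yields $\pi_{m_k(z)}(a(\cdot,z)^{-4})\le CMe^{8z^2/19}$. Consequently
$$\Big(\int_{A(m_k(z))}a(x,z)^{-4}\,\gamma(dx)\Big)^{1/2}\le C\sqrt{M\mu K(z)}\ e^{4z^2/19}.\tag{A.5}$$

**Step 2: A vector field.** For $i\in\{k,k+1\}$, let $r_i(z):=m_i(z)/\hat\gamma(B_i)$. This is a probability density with respect to $\phi(z)dz$, and $r_i\le K$. Define
$$h:=\frac{\mathbf 1_{B_{k+1}}}{\hat\gamma(B_{k+1})}-\frac{\mathbf 1_{B_k}}{\hat\gamma(B_k)},\qquad j(z):=\frac1{\phi(z)}\int_z^\infty(r_{k+1}-r_k)(s)\phi(s)\,ds.$$
The integrand has total integral zero, so $|j(z)|\le\phi(z)^{-1}\int_{|z|}^\infty K\phi\le CK(z)$. With the convention $w_{\mu,\mu}=0$, let $J=(J_1,J_2)$ be given by
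$$J_1(\cdot,z):=r_k(z)\,Dw_{\mu,m_k(z)}-r_{k+1}(z)\,Dw_{\mu,m_{k+1}(z)},\qquad J_2(\cdot,z):=\frac{j(z)}\mu\,\mathbf 1_{A(\mu)}.$$
The functions $m_i$ take finitely many values, so $J$ is measurable. Both $h$ and $J$ vanish outside $B_k$.

Let $f$ be a test function as in Lemma 4, and put $F(z):=\pi_\mu(f(\cdot,z))$. Applying (2.3) for each $z$ gives
$$\pi_{B_i}(f)=\int r_i(z)\Big(F(z)-\gamma\big(\langle Dw_{\mu,m_i(z)},D_xf(\cdot,z)\rangle\big)\Big)\phi(z)\,dz.$$
Integration by parts gives $\int(r_{k+1}-r_k)F\phi=\int jF'\phi$. Subtracting the formulas for $i=k+1$ and $i=k$, we get $\hat\gamma(hf)=\hat\gamma(\langle J,Df\rangle)$.

**Step 3: Energy.** By (A.4),
$$\log(e/\mu)\le(1+\log K(z))\log(e/m_k(z))\le2\sqrt{K(z)}\,\log(e/m_k(z)).$$
Together with (2.5), this gives
$$\|J_1(\cdot,z)\|_4^2\le\frac{CK(z)^{5/2}\mu^{-3/2}}{k+1}.$$
From the definitions, $\|J_2(\cdot,z)\|_4^2+\|h(\cdot,z)\|_4^2\le CK(z)^2\mu^{-3/2}$. Apply Cauchy–Schwarz in $x$, then (A.5) and $\rho^2/(1-\rho^2)\le1/(1-\rho)$:
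$$\int_{B_k}\frac{h^2+|RJ|^2}{a^2}\,d\hat\gamma\le\frac{C\sqrt M}\mu\Big(1+\frac1{(1-\rho)(k+1)}\Big)\int K(z)^3e^{4z^2/19}\phi(z)\,dz.$$
The last integral is finite because $\frac38\log2+\frac4{19}<0.48$. Lemma 4, (A.4) and (2.1) now give
$$\sigma_k^2\le C\sqrt M\Big(1+\frac1{(1-\rho)(k+1)}\Big).$$
Therefore
$$\sum_{k=0}^n\sigma_k\le CM^{1/4}\Big(n+1+\sqrt{\frac{n+1}{1-\rho}}\Big).$$
Since $n+1\le C\log(1/\alpha)$, the theorem follows. □

### A.6 Proof of Proposition 6

By (2.1), $\sigma_k^2\ge1/p_k-1\ge\log^2(1/p_k)$. Summing the square roots gives the first bound.

For the other two, (2.1) and telescoping give
$$|\pi_A(f)-\gamma(f)|\le\Big(\sum_k\sigma_k\Big)\max_k\mathcal E_{A_k}(f)^{1/2}.$$
The second bound then follows from Lemma 2. For the third, take $f=\mathbf 1_A$. If $B\supset A$ has measure $m$, then
$$\mathcal E_B(\mathbf 1_A)=\frac1m\int_{B\setminus A}T_\rho\mathbf 1_A\,d\gamma\le\frac{\sqrt{m-\alpha}}m\,\|T_\rho\mathbf 1_A\|_2\le\frac{\sqrt{(m-\alpha)\alpha}}m\sqrt{\pi_A(a_A)}\le\frac12\sqrt{\pi_A(a_A)}.$$
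Here we used $T_\rho^2\le T_\rho$. Hence $\mathcal C_\rho\ge2(1-\alpha)^2/\sqrt{\pi_A(a_A)}$, and $\alpha\le1/2$ gives the claim. The computation is the same in the extended space. □

### A.7 Proofs of Corollary 7 and Proposition 8

In this section, constants may depend on the model but not on $\varepsilon$.

#### A.7.1 Proof of Corollary 7

(i) Fix $r'\in(0,r)$ and define
$$f(x):=\min\big\{r'/\varepsilon,\ \inf\{|h|:\varepsilon(x+h)\in F\}\big\}.$$
Closed Cameron–Martin balls are compact in the Banach space, so $f$ is Borel. It is 1-Lipschitz along $\mathcal H$, so $f\in\mathbf D^{1,2}$ and $|Df|\le1$ by [ES93]. It vanishes on $A_\varepsilon$.

The ball of radius $r'$ is at a positive Banach distance from $F$. Hence $f(X)=r'/\varepsilon$ with probability tending to one, and $\liminf\varepsilon W(A_\varepsilon)\ge r'$. Let $r'\uparrow r$. Since $\beta\sim r/\varepsilon$, the two sides in Theorem 4 are equivalent to $2r^2/\varepsilon^2\sim4\log(1/\alpha_\varepsilon)$.

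(ii) By (3.1), the shake $Y$ of $x$ satisfies
$$\varepsilon Y=\rho_\varepsilon(\varepsilon x)+(1-\rho_\varepsilon)X'.$$
If $\varepsilon x$ belongs to one of the convex sets, so does $\varepsilon Y$ whenever $X'$ does. Thus $a_{A_\varepsilon}\ge\delta$ on $A_\varepsilon$. Moreover $1/(1-\rho_\varepsilon)\le\varepsilon^{-2}\le c^{-1}\log(1/\alpha_\varepsilon)$. Theorem 5 and Proposition 6 give the result. □

#### A.7.2 Proof of Proposition 8

(i) Take a path in $A_\varepsilon$. Let $t_i$ be the default times of the defaulting firms, and let $\tau$ be the smallest of them. By (3.1), firm $i$ still defaults after the shake as soon as
$$v_iW_i'(t_i)\le-b_i-\varepsilon\mu_it_i.$$
The vector $(W_i'(t_i)/\sqrt{t_i})_i$ has unit variances. Its covariance is the entrywise product of a principal submatrix of the model's correlation matrix with another correlation matrix. By Schur's product theorem, its smallest eigenvalue is bounded below, uniformly in the $t_i$. Its density at $y$ is therefore at least $ce^{-C|y|^2}$. It follows that
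$$a_{A_\varepsilon}\ge ce^{-C/\tau}.$$

For small $\varepsilon$, the reflection principle gives $\mathbb P(\tau\le s)\le Ce^{-c/(\varepsilon^2s)}$ for $s\le1$. Considering the terminal values gives $\alpha_\varepsilon\ge ce^{-C/\varepsilon^2}$. Thus $\log(1/\alpha_\varepsilon)$ is of order $\varepsilon^{-2}$, and
$$\pi_{A_\varepsilon}(1/\tau>y)\le Ce^{-(cy-C)/\varepsilon^2},\qquad y\ge1.$$
So $M$ stays bounded as $\varepsilon\to0$, and Theorem 5 gives the claim.

(ii) Let $E_i(c):=\{\min_tv_iW_i(t)\le-c\}$. Write $\psi_i(c)=2\Phi(-c/v_i)$ for its probability and $\psi(c)$ for that of $E_1(c)\cup E_2(c)$. Then $\psi_1\le\psi\le2\psi_1$. It suffices to show that $\mathcal C_\rho\ge e^{\kappa'/\varepsilon^2}$ for some $\kappa'>0$.

Let $j$ be the first index with $c_j\ge1/(3\varepsilon)$. If $c_j>2/(3\varepsilon)$, then
$$\sigma_{j-1}^2\ge\frac1{p_{j-1}}-1\ge\frac{\psi(1/(3\varepsilon))}{\psi(2/(3\varepsilon))}-1,$$
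which is large enough.

Suppose instead that $c_j\le2/(3\varepsilon)$. For $k\ge j$, let $f_k:=\mathbf 1_{E_2(c_k)}$. The two firms are independent and are shaken independently. Hence, for every $\rho$,
$$\mathcal E_{A_k}(f_k)\le\frac{\psi_1(c_k)\psi_2(c_k)}{\psi(c_k)}\le\psi_2(c_j).$$
Also $\pi_{A_k}(f_k)=\psi_2(c_k)/\psi(c_k)$, while
$$\pi_{A_{k+1}}(f_k)=\frac{\psi_2(c_{k+1})+\psi_1(c_{k+1})\big(\psi_2(c_k)-\psi_2(c_{k+1})\big)}{\psi(c_{k+1})}.$$
With $r:=\psi_2/\psi-\psi_2$, this gives $\pi_{A_k}(f_k)-\pi_{A_{k+1}}(f_k)\ge r(c_k)-r(c_{k+1})$. By (2.1),
$$\sum_{k\ge j}\sigma_k\ge\frac{r(c_j)-r(1/\varepsilon)}{\sqrt{\psi_2(c_j)}}.$$

As $c\to\infty$, $\log r(c)\sim-\frac{c^2}2(v_2^{-2}-v_1^{-2})$. So $r(1/\varepsilon)\le r(c_j)/2$ for small $\varepsilon$, uniformly in the cascade. We conclude that
$$\mathcal C_\rho\ge\frac{r(c_j)^2}{4\psi_2(c_j)}=\exp\Big(\frac{c_j^2}2\big(2v_1^{-2}-v_2^{-2}+o(1)\big)\Big).$$
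Since $2v_1^{-2}>v_2^{-2}$ and $c_j\ge1/(3\varepsilon)$, the proof is complete. □
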